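# THE HIDDEN PRIOR OF THE FORWARD-BACKWARD ENVELOPE AND ITS OPTIMAL CORRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forward-backward envelope turns a spike-and-slab posterior distribution into a pseudo-posterior $\check\Pi_\gamma$, indexed by a step size $\gamma$. We ask whether $\check\Pi_\gamma$ is the posterior of some prior. Up to an explicit weight, close to one on sparse models, it is a marginal of an exact posterior whose prior has been multiplied by a factor $N_\gamma$. In linear regression $N_\gamma$ is constant, for every design and every $\gamma$ at which $\check\Pi_\gamma$ exists. In logistic regression with $p\gg n$ it creates a bias: the contraction rate is $\sqrt{s_\star\log(p)/n}+\gamma p$, and the second term is sharp. In particular, the recommended tuning is inconsistent for every small value of its constant. We then find the best correction obtainable by changing the reference measure of the envelope. When $\gamma XX'=\tau I_n$, the least possible worst-case error on log Bayes factors is exactly $n\log(\vartheta_3/\vartheta_4)$, where the theta constants have nome $e^{-2\pi^2/\tau}$. The optimal correction is explicit and unique. For random designs with $p\gtrsim n$, this error vanishes if $\gamma p\log n$ has a limit below $2\pi^2$, and diverges if the limit is above $2\pi^2$.

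## 1. Introduction

Let $\ell(\theta)=\ell(\theta;z)$ be the log-likelihood of a parameter $\theta\in\mathbb R^p$ that is believed to be sparse. For $\delta\in\Delta=\{0,1\}^p$, let $\mathbb R^p_\delta$ be the space of vectors supported on $\delta$, and $\mu_\delta$ its Lebesgue measure. Given probabilities $\omega_\delta>0$ and a number $\rho>0$, the spike-and-slab prior and its posterior are

$$\Pi_0(\delta,dv)=\omega_\delta\left(\frac\rho2\right)^{\|\delta\|_0}e^{-\rho\|v\|_1}\mu_\delta(dv),\qquad \Pi(\delta,dv)\propto e^{\ell(v)}\,\Pi_0(\delta,dv).$$

The components of $\Pi$ are mutually singular, which complicates simulation. Atchadé (2015) and Atchadé and Bhattacharyya (2018) therefore work with the forward-backward envelope

$$h_\gamma(\delta,\theta)=\min_{v\in\mathbb R^p_\delta}\Big[-\ell(\theta)-\langle\nabla\ell(\theta),v-\theta\rangle+\rho\|v\|_1+\frac1{2\gamma}\|v-\theta\|_2^2\Big]$$

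and the pseudo-posterior

$$\check\Pi_\gamma(\delta,d\theta)\propto\omega_\delta\,(2\pi\gamma)^{\|\delta\|_0/2}\left(\frac\rho2\right)^{\|\delta\|_0}e^{-h_\gamma(\delta,\theta)}\,d\theta. \tag{1}$$

If $\omega$ is a product measure, the $\delta_j$ are independent given $\theta$ under (1). Small values of $\gamma$ hamper the resulting samplers. Atchadé and Bhattacharyya (2018) recommend

$$\gamma=\frac{\gamma_0}{4\lambda_{\max}(\bar S)},\qquad \gamma_0\in(0,1]\text{ fixed}, \tag{2}$$

where $\bar S$ bounds $-\nabla^2\ell$. Their framework is meant to cover both linear and logistic regression.

Both papers treat $\check\Pi_\gamma$ as a perturbation of $\Pi$ and bound the size of the perturbation. We ask instead: *of which prior is $\check\Pi_\gamma$ the posterior, and if that prior is not $\Pi_0$, how much of the difference can be removed?*

### 1.1. Main contributions

Theorem 1 identifies the prior. It is $\Pi_0$ multiplied by

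$$N_\gamma(v)=\int e^{D(v,\theta)}\phi_\gamma(\theta-v)\,d\theta,\qquad D(v,\theta)=\ell(\theta)+\langle\nabla\ell(\theta),v-\theta\rangle-\ell(v), \tag{3}$$

where $\phi_\gamma$ is the $\mathbf N(0,\gamma I)$ density. In a canonical exponential family, $N_\gamma$ does not depend on the response $z$.

In linear regression $N_\gamma$ is constant. This gives dimension-free bounds on the error of all posterior model odds (Corollary 3). The general approximation bound of Atchadé (2015) contains a term of order $\gamma p\lambda_{\max}(\bar S)$. The linear regression theory of Atchadé and Bhattacharyya (2018) needs restricted eigenvalues, a strong signal, and $\gamma\lambda_{\max}(\bar S)=O(1/\log p)$. Corollary 3 needs none of these conditions.

In logistic regression $N_\gamma$ moves the posterior by an amount of exact order $\gamma p$ (Theorem 5). The contraction bound of Atchadé and Bhattacharyya (2018) pays a factor $e^{c\gamma np}$ in this model, so it cannot certify a radius of smaller order than $\sqrt{\gamma p}$. We know of no earlier lower bound. The bias is due to the envelope, since the exact posterior behaves well (Atchadé (2017); Lee et al. (2024); Li and Lu (2026)).

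We then replace $d\theta$ in (1) by an arbitrary measure, and minimize the oscillation of the logarithm of the hidden factor. Theorem 6 shows that in logistic regression it can never be zero. For designs with orthogonal rows of equal length, the theorem solves the minimization exactly, for every $n$ and $\gamma$. Theorem 8 finds the sharp threshold for random designs. Without correction, the usual contraction rate requires $\gamma p=O(\sqrt{s_\star\log(p)/n})$. With correction, the whole posterior is recovered in total variation with $\gamma p$ of order $1/\log n$.

Several ingredients have precedents. In optimization, the forward-backward envelope is known to be a Bregman-Moreau envelope (Liu and Pong (2017); Ahookhosh et al. (2021)). For quadratic $\ell$, the joint law in Theorem 1 is a reparametrization of the Hubbard-Stratonovich decoupling, versions of which are used by Ghosh and Clyde (2011), Zheng and Duan (2023) and Montanari and Wu (2024). With a fixed step size, that decoupling needs Gaussian noise of fixed variance. Albert and Chib (1993) supply such noise for the probit link, whereas the Pólya-Gamma representation of the logit link (Polson et al. (2013)) has random variances. Seita et al. (2016) deconvolve the logistic distribution function numerically, in the uniform norm. Our identity (13) is a form of the relation between the Zak transforms of the Gaussian and the hyperbolic secant found by Janssen and Strohmer (2002, Theorem 3.1). Its extremal property and its use for posterior computation appear to be new.

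### 1.2. Outline of the paper

Section 2 gives the Bayesian representation of $\check\Pi_\gamma$ and applies it to the two regression models. Section 3 treats the optimal correction and the associated sampler. Section 4 contains the proofs.

### 1.3. Notation

We write $\theta_\delta=(\theta_j\delta_j)_{j\le p}$, and $\phi_\gamma$ for the $\mathbf N(0,\gamma I)$ density in any dimension. The design $X\in\mathbb R^{n\times p}$ has rows $x_i'$, and $X_I$ consists of the rows indexed by $I$. We set $K=\gamma XX'$ and $K_I=\gamma X_IX_I'$. The norm of a matrix is its operator norm. The integral of $g$ against $\mu$ is $\mu(g)$, and $\|\mu-\nu\|_{\rm tv}=\sup_A|\mu(A)-\nu(A)|$.

## 2. Bayesian representation of $\check\Pi_\gamma$

The data $z$ are fixed and arbitrary until Section 2.2.

**H1.** The function $\ell$ is twice continuously differentiable, $0\preceq-\nabla^2\ell\preceq\bar S$ for a fixed matrix $\bar S$, and $\Pi_0(e^\ell)<\infty$.

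Set $\zeta=\rho\sqrt{2\gamma/\pi}$, and define

$$\Pi^N(\delta,dv)\propto e^{\ell(v)}N_\gamma(v)\,\Pi_0(\delta,dv),\qquad Q_v(d\theta)=\frac{e^{D(v,\theta)}\phi_\gamma(\theta-v)}{N_\gamma(v)}\,d\theta,$$

$$\Gamma(\delta,dv,d\theta)=\Pi^N(\delta,dv)\,Q_v(d\theta).$$

**Theorem 1.** *Assume H1 and $\gamma\lambda_{\max}(\bar S)<1$. Then $1\le N_\gamma\le\det(I-\gamma\bar S)^{-1/2}$, and $\Gamma$ and $\check\Pi_\gamma$ are well-defined probability measures. There is an explicit function $w$ with*

$$1\le w(\delta,\theta)\le e^{\zeta\|\delta\|_0}$$

*such that $\check\Pi_\gamma$ is the $(\delta,\theta)$-marginal of $\check\Gamma=w\Gamma/\Gamma(w)$. Furthermore,*

$$\|\check\Gamma-\Gamma\|_{\rm tv}\le\min\Big\{\zeta\,\check\Pi_\gamma(\|\delta\|_0),\ \log\Pi^N\big(e^{\zeta\|\delta\|_0}\big)\Big\}.$$

*Proof.* See Section 4.1. □

**Remark 2.** The weight $w$ involves only the selected coordinates. If $\rho=O(\sqrt n)$ and $\gamma=O(1/p)$, then $\zeta=O(\sqrt{n/p})$. The factor $N_\gamma$, in contrast, collects a contribution from all $p$ coordinates.

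### 2.1. Application to linear regression models

Let $\ell(\theta)=-\|z-X\theta\|_2^2/(2\sigma^2)$ and $\bar S=X'X/\sigma^2$.

**Corollary 3.** *For every $X$ and $z$, the measure (1) can be normalized if and only if $\gamma\lambda_{\max}(\bar S)<1$. In that case, for all $\delta,\delta'\in\Delta$,*

$$e^{-\zeta\|\delta'\|_0}\le\frac{\check\Pi_\gamma(\delta)/\check\Pi_\gamma(\delta')}{\Pi(\delta)/\Pi(\delta')}\le e^{\zeta\|\delta\|_0}.$$

*If $(\delta,v)\sim\Pi$ and $V\sim\mathbf N(0,\gamma(I-\gamma\bar S)^{-1})$ are independent, the law of $(\delta,v+V)$ is within $\log\Pi(e^{\zeta\|\delta\|_0})$ of $\check\Pi_\gamma$ in total variation.*

*Proof.* See Section 4.1. □

### 2.2. Application to high-dimensional logistic regression models

From now on, except in Section 4.1, we take $z\in\{0,1\}^n$ and

$$\ell(\theta)=\sum_{i=1}^n\big[z_i\,x_i'\theta-b(x_i'\theta)\big],\qquad b(t)=\log(1+e^t). \tag{4}$$

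Then H1 holds with $\bar S=X'X/4$. In this subsection $p\to\infty$, and $B\ge1$ and $u>0$ are fixed.

**H2.** The $Z_i$ are independent Bernoulli variables with means $b'(x_i'\theta_\star)$. With $s_\star=\|\theta_\star\|_0$ and $\epsilon_\star=\sqrt{s_\star\log(p)/n}$, we have $\epsilon_\star\to0$ and $n/p\to0$.

**H3.** The design and the signal satisfy:

1. $\min_i\|x_i\|_2^2\ge p/B$ and $\|XX'\|\le Bp$;
2. $\|Xv\|_1\ge n\|v\|_2/B$ and $\|Xv\|_2\le B\sqrt n\|v\|_2$ whenever $\|v\|_0\le n/(B\log p)$;
3. $\|\theta_\star\|_2\ge1/B$ and $\|X\theta_\star\|_\infty\le B$.

**H4.** Under $\omega$ the $\delta_j$ are independent $\mathbf{Ber}(p^{-1-u})$ variables, and $1\le\rho\le B\sqrt n$.

**Remark 4.** By standard random matrix estimates, H3 holds with probability tending to one when the entries of $X$ are independent random signs, $\|\theta_\star\|_1$ is bounded above and $\|\theta_\star\|_2$ is bounded below. H4 includes the prior of Atchadé and Bhattacharyya (2018) with their choice $\rho\asymp\sqrt{n/\log p}$.

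**Theorem 5.** *Assume H2–H4 with $u\ge u_0$, where $u_0$ depends only on $B$. There are positive constants $\beta_0,c_0,C_0$, depending only on $B$ and $u$, such that if $\gamma p\le\beta_0$, then*

$$\check\Pi_\gamma\big(\|\theta_\delta-\theta_\star\|_2\le C_0(\epsilon_\star+\gamma p)\big)\to1\quad\text{in probability}. \tag{5}$$

*If in addition $\gamma p\sqrt{n/s_\star}\to\infty$, then*

$$\check\Pi_\gamma\big(\|\theta_\delta-\theta_\star\|_2> c_0\gamma p\big)\to1\quad\text{in probability}. \tag{6}$$

*Proof.* See Section 4.2. □

Within this range, $\check\Pi_\gamma$ is thus consistent if and only if $\gamma p\to0$. It contracts at rate $\epsilon_\star$ if and only if $\gamma p=O(\epsilon_\star)$. The tuning (2) gives $\gamma_0/B\le\gamma p\le B\gamma_0$, so it is inconsistent for every fixed $\gamma_0\le\beta_0/B$. This does not contradict the contraction theorem of Atchadé and Bhattacharyya (2018), whose bound is vacuous at that tuning.

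## 3. Optimal correction and Markov chain Monte Carlo computation

### 3.1. The best reference measure

Put $y=\theta+\gamma\nabla\ell(\theta)$. Completing the square gives

$$e^{\ell(v)+D(v,\theta)}\phi_\gamma(\theta-v)=e^{\ell(\theta)+\frac\gamma2\|\nabla\ell(\theta)\|_2^2}\,\phi_\gamma(v-y). \tag{7}$$

In the variable $y$, the law $\Gamma$ therefore has the form

$$\Gamma_L(\delta,dv,dy)\propto\Pi_0(\delta,dv)\,\phi_\gamma(v-y)\,L(dy) \tag{8}$$

for a positive measure $L$. When $\gamma\lambda_{\max}(\bar S)<1$, the map $\theta\mapsto y$ is the gradient of a strongly convex function, hence a homeomorphism. Replacing $d\theta$ in (1) by another measure then amounts to changing $L$, and every $L$ arises in this way. The weight $w$ and the conditional independence of the coordinates are unaffected.

We call any nonzero positive measure $L$ on $\mathbb R^p$ a *surrogate*. It may depend on $X$, $z$ and $\gamma$. Under (8), $(\delta,v)$ follows the posterior with likelihood $F_L=L*\phi_\gamma$, so the hidden factor is now $F_Le^{-\ell}$. We define the *distortion* of $L$ by

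$$d(L)=\sup_v\log\big(F_Le^{-\ell}\big)(v)-\inf_v\log\big(F_Le^{-\ell}\big)(v),$$

with $d(L)=\infty$ unless $F_L$ is everywhere finite. We set $d_\gamma(X)=\inf_Ld(L)$.

The distortion is the worst-case error in the log Bayes factor between two priors. It also bounds the error in the posterior log odds of every event. Since $b'$ is $\frac14$-Lipschitz, the $(\delta,v)$-marginal of $\Gamma_L$ is within $d(L)/4$ of $\Pi$ in total variation, whatever the prior.

For $\tau>0$ let $q=e^{-2\pi^2/\tau}$. Poisson summation and Jacobi's triple product (Whittaker and Watson (1927), Chapter 21) give

$$\Theta_\tau(t):=\tau\sum_{k\in\mathbb Z}\phi_\tau(t-k\tau)=\sum_{m\in\mathbb Z}q^{m^2}e^{2\pi imt/\tau}=\prod_{m\ge1}(1-q^{2m})\Big(1+2q^{2m-1}\cos\frac{2\pi t}\tau+q^{4m-2}\Big). \tag{9}$$

So $\Theta_\tau$ attains its maximum $\vartheta_3$ exactly on $\tau\mathbb Z$, and its minimum $\vartheta_4>0$ exactly on $\tau(\mathbb Z+\frac12)$. Set $T_\tau(t)=\Theta_\tau(t-\tau/2)$ and

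$$\Lambda(\tau)=\log\frac{\vartheta_3}{\vartheta_4}=4\sum_{m\ge1}\operatorname{artanh}(q^{2m-1}).$$

As $\tau\downarrow0$, we have $\Lambda(\tau)\sim4e^{-2\pi^2/\tau}$.

**Theorem 6.** *Let $\ell$ be given by (4). The following holds for all $X$, $z$, $\gamma>0$ and $\tau>0$.*

1. *If $K\preceq\tau I_n$, there is a surrogate $L_\tau$ with*
$$F_{L_\tau}(v)=e^{\ell(v)}\prod_{i=1}^nT_\tau(x_i'v).$$
*Hence $d_\gamma(X)\le n\Lambda(\tau)$.*
2. *If $\lambda_{\min}(K_I)\ge\tau$ for a nonempty set of rows $I$, then $d_\gamma(X)\ge|I|\,\Lambda(\tau)$. In particular $d_\gamma(X)>0$ whenever $X\ne0$.*
3. *If $K=\tau I_n$, then $d_\gamma(X)=n\Lambda(\tau)$, and the only minimizers are the positive multiples of $L_\tau$.*

*Proof.* See Section 4.3. □

**Remark 7.** For $K=\tau I_n$ and small $\tau$, the optimal value, about $4ne^{-2\pi^2/\tau}$, can be compared with three natural surrogates.

- The uncorrected envelope has distortion at least $(1+o(1))n\tau/8$. Indeed $\inf N_\gamma=1$, and Jensen's inequality bounds $N_\gamma(0)$ from below.
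- The choice $L=e^{\ell(y)}dy$ corresponds to the Gaussian spike of George and McCulloch (1997). Letting the $x_i'v$ tend to $\pm\infty$ shows that its distortion is at least $n\tau/2$.
- Truncating Pólya-Gamma variables $\Omega_i\sim\mathbf{PG}(1,0)$ at $1/\tau$ gives distortion $-n\log\mathbb P(\Omega_1\le1/\tau)$, which has order $ne^{-\pi^2/(2\tau)}$. The optimal exponent is four times as large.

When $p$ and $n$ are comparable, the spectrum of $K$ is spread out and parts 1 and 2 do not match. The next result closes the gap, and shows that the length of the rows sets the threshold. Here $n\to\infty$.

**H5.** We have $\|XX'\|\le Bp$. For each $\varepsilon\in(0,1)$ there is $\alpha\in(0,1)$ such that, for all large $n$, the eigenvalues of $X_IX_I'/p$ lie in $[1-\varepsilon,1+\varepsilon]$ whenever $1\le|I|\le\alpha n$.

This is a restricted isometry property of $X'$. It holds almost surely for independent standard Gaussian or random sign entries when $\liminf p/n>0$ (Vershynin (2012)).

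**Theorem 8.** *Assume H5 and $\gamma p\log n\to\kappa\in(0,\infty)$. Then*

$$d_\gamma(X)=n^{\,1-2\pi^2/\kappa+o(1)}.$$

*Proof.* See Section 4.4. □

### 3.2. A sampler for the corrected envelope

Fix $\tau\ge\|K\|$, and define

$$a_k=\sum_{m\ge0}(-1)^me^{-\frac\tau2(|k|+m+\frac12)^2},\qquad k\in\mathbb Z. \tag{10}$$

The terms decrease strictly in absolute value, so $0<a_k\le e^{-\frac\tau2(|k|+\frac12)^2}$.

**Algorithm 1.** Given the current state $(\delta,v)$:

1. Draw independent integers $k_1,\dots,k_n$ with $\mathbb P(k_i=j)\propto a_je^{j\,x_i'v}$.
2. Draw $y\sim\mathbf N\big(v+\gamma X'(k+z-\frac12\mathbf 1-Xv/\tau),\ \gamma(I-\gamma X'X/\tau)\big)$.
3. Draw $(\tilde\delta,\tilde v)$ from the law proportional to $\phi_\gamma(\tilde v-y)\,\Pi_0(\tilde\delta,d\tilde v)$.
4. Move to $(\tilde\delta,\tilde v)$ with probability $\min\{1,\prod_iT_\tau(x_i'v)/T_\tau(x_i'\tilde v)\}$.

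**Proposition 9.** *Algorithm 1 is reversible with respect to the exact posterior $\Pi$, and each acceptance probability is at least $e^{-n\Lambda(\tau)}$. If every proposal is accepted instead, the chain is reversible with respect to a law within $n\Lambda(\tau)/4$ of $\Pi$ in total variation.*

*Proof.* See Section 4.3. □

For a product prior, Step 3 consists of $p$ independent univariate draws. After one singular value decomposition of $X$, the linear algebra costs $O(np)$ per iteration. At the largest step size allowed by (2) we may take $\tau=1$, and $\Lambda(1)<1.1\times10^{-8}$. Step 4 can then be dropped at a total variation cost below $0.003$, for every data set with $n\le10^6$.

**Remark 10.** We make no claim about the mixing time of Algorithm 1. The lower bounds above concern a fixed $\gamma$ and accuracy over all priors. They do not cover surrogates tailored to a single prior, or step sizes that depend on latent variables, as in Zheng and Duan (2023).

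## 4. Proofs

### 4.1. Proofs of Theorem 1 and Corollary 3

For $t\in\mathbb R$, let $H(t)=\min_x\{\rho|x|+(x-t)^2/(2\gamma)\}$, with minimizer $x_0$. Then $t-x_0=\gamma\rho\varsigma$ for a subgradient $\varsigma$ of $|\cdot|$ at $x_0$. Hence

$$\rho|x|+\frac{(x-t)^2}{2\gamma}-H(t)=\frac{(x-x_0)^2}{2\gamma}+\rho\big\{|x|-|x_0|-\varsigma(x-x_0)\big\}.$$

The term in braces is nonnegative, and its mean under $\mathbf N(x_0,\gamma)$ is at most $\sqrt{2\gamma/\pi}$. By Jensen's inequality,

$$w_0(t):=\frac{e^{-H(t)}}{\int e^{-\rho|x|}\phi_\gamma(x-t)\,dx}\in[1,e^\zeta].$$

With $y=\theta+\gamma\nabla\ell(\theta)$, define $w(\delta,\theta)=\prod_{j:\delta_j=1}w_0(y_j)$. We have

$$h_\gamma(\delta,\theta)=-\ell(\theta)-\frac\gamma2\|\nabla\ell(\theta)\|_2^2+\sum_{\delta_j=1}H(y_j)+\sum_{\delta_j=0}\frac{y_j^2}{2\gamma}.$$

Together with (7), this shows that the density on the right of (1) equals

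$$(2\pi\gamma)^{p/2}\,w(\delta,\theta)\int e^{\ell(v)+D(v,\theta)}\phi_\gamma(\theta-v)\,\Pi_0(\delta,dv). \tag{11}$$

By H1, $0\le D(v,\theta)\le\frac12(v-\theta)'\bar S(v-\theta)$, which gives the bounds on $N_\gamma$. Hence (11) has finite mass, and $\check\Pi_\gamma$ is the stated marginal.

Since $\check\Gamma\ge\Gamma/\Gamma(w)$, we have $\|\check\Gamma-\Gamma\|_{\rm tv}\le1-1/\Gamma(w)$. This quantity is at most $\log\Gamma(w)$. It also equals $\check\Gamma(1-1/w)$, which is at most $\zeta\check\Pi_\gamma(\|\delta\|_0)$. Theorem 1 follows.

In linear regression $D(v,\theta)=\frac12(v-\theta)'\bar S(v-\theta)$. If $\gamma\lambda_{\max}(\bar S)\ge1$, then $N_\gamma\equiv\infty$ and (11) has infinite mass. Otherwise $N_\gamma$ is constant, $\Pi^N=\Pi$, and $Q_v=\mathbf N(v,\gamma(I-\gamma\bar S)^{-1})$. Corollary 3 now follows from the bounds on $w$ and on $\|\check\Gamma-\Gamma\|_{\rm tv}$. □

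### 4.2. Proof of Theorem 5

Write $\beta=\gamma p$, so that $\beta/B\le K_{ii}\le\|K\|\le B\beta$. We take $\beta_0\le1/B$ and reduce it finitely many times below. The positive constants $c,C$ depend only on $B$ and may change from line to line. Throughout, $p$ is large.

Let $G\sim\mathbf N(0,I_p)$ and $W=\sqrt\gamma XG$. By (3), $N_\gamma(v)=\mathcal N(Xv)$, where

$$\mathcal N(\eta)=\mathbb E\,e^{U},\qquad U=\sum_{i=1}^n\psi(\eta_i,W_i),\qquad \psi(t,x)=b(t)-b(t+x)+xb'(t+x).$$

Note that $\partial_x\psi=xb''(t+x)$ and $0\le\psi\le x^2/8$. As $\|K\|\le1$,

$$1\le\mathcal N^2\le\mathbb E\,e^{2U}\le\det(I-K/2)^{-1/2}\le e^{Bn\beta/2}. \tag{12}$$

**Lemma 11.** *For every $\eta\in\mathbb R^n$, the gradient $g=\nabla\log\mathcal N(\eta)$ satisfies*

$$\|g\|_2\le C\beta\sqrt n,\qquad \sum_{i=1}^n\Big|g_i-\tfrac12K_{ii}\,b'''(\eta_i)\Big|\le Cn\beta^{3/2}.$$

*Proof.* Put

$$R(t,x)=\partial_t\psi(t,x)=b'(t)-b'(t+x)+xb''(t+x)=\int_0^xr\,b'''(t+r)\,dr.$$

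Since $0\le b''\le\frac14$ and $|b'''|,|b''''|\le1$, we have

$$|R(t,x)|\le\min(x^2,|x|),\qquad |R(t,x)-\tfrac12b'''(t)x^2|\le|x|^3,$$

$$|R(t,x)-R(t,x')|\le|x-x'|\,(|x|+|x'|).$$

Let $\tilde G$ have density $e^U/\mathcal N$ with respect to the law of $G$, and set $\tilde W=\sqrt\gamma X\tilde G$. Then $g_i=\mathbb E\,R(\eta_i,\tilde W_i)$.

For the standard Gaussian measure, the squared quadratic Wasserstein distance is at most twice the relative entropy (Talagrand (1996)). Twice the relative entropy is in turn at most the relative Fisher information (Gross (1975)). There is therefore a coupling with

$$\mathbb E\|\tilde G-G\|_2^2\le\mathbb E\|\nabla_GU(\tilde G)\|_2^2\le\frac{\|K\|}{16}\,\mathbb E\|\tilde W\|_2^2.$$

Thus $\mathbb E\|\tilde W-W\|_2^2\le\frac1{16}\|K\|^2\,\mathbb E\|\tilde W\|_2^2$, and the last expectation is finite by (12). The triangle inequality in $L^2$ then gives

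$$\mathbb E\|\tilde W\|_2^2\le2\operatorname{Tr}K\le Cn\beta,\qquad \mathbb E\|\tilde W-W\|_2^2\le Cn\beta^3.$$

For real $x,x'$ we have $\min(x^2,|x|)\le2|x-x'|+4x'^2$, as one sees by distinguishing whether $|x-x'|\ge|x|/2$. So $|g_i|\le2\,\mathbb E|\tilde W_i-W_i|+4K_{ii}$, which gives the first claim.

By Cauchy-Schwarz, $\sum_i\mathbb E|R(\eta_i,\tilde W_i)-R(\eta_i,W_i)|\le Cn\beta^2$. Also $|\mathbb E\,R(\eta_i,W_i)-\frac12K_{ii}b'''(\eta_i)|\le C\beta^{3/2}$. These give the second claim. □

Set $\eta^\star=X\theta_\star$, $\xi=Z-b'(\eta^\star)$, $\bar r=\epsilon_\star+\beta$, and

$$\Psi(\eta)=\sum_i\big[Z_i\eta_i-b(\eta_i)\big]+\log\mathcal N(\eta).$$

Then $\Pi^N\propto e^{\Psi(Xv)}\Pi_0$. Note that $n\bar r^2\ge\log p$.

Two facts carry statements from $\Pi^N$ to $\check\Pi_\gamma$. First, $\zeta\le B\sqrt{\beta n/p}\to0$, so Theorem 1 gives

$$\check\Gamma\le e^{\|\delta\|_0}\,\Gamma. \tag{A}$$

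Second, let $v\in\mathbb R^p_\delta$ and $s=\|\delta\|_0$. Cauchy-Schwarz, (12), and the bound $\mathbb P(\chi^2_s>t)\le2^{s/2}e^{-t/4}$ give

$$Q_v\big(\|\theta_\delta-v\|_2>x\big)\le\exp\Big(Bn\beta+s-\frac{px^2}{8\beta}\Big). \tag{B}$$

**Part one: proof of (5).** Once Lemma 11 is available, this part follows the usual pattern (Castillo et al. (2015); Atchadé (2017)). By Hoeffding's inequality, $\|X'\xi\|_\infty\le B\sqrt{n\log p}$ with probability at least $1-2/p$. We work on this event.

Let $m(r)=\min(r^2,r)$. For $|t|\le B$,

$$c\,m(|x|)\le b(t+x)-b(t)-xb'(t)\le x^2/8.$$

The function $m$ is within a factor 2 of an increasing convex function, namely the Huber function. Jensen's inequality and H3 therefore give $\sum_im(|x_i'v|)\ge cn\,m(\|v\|_2)$ whenever $\|v\|_0\le n/(B\log p)$.

Take $v\in\mathbb R^p_\delta$, where $s=\|\delta\|_0$ satisfies $s+s_\star\le n/(B\log p)$. Put

$$r=\|v-\theta_\star\|_2,\qquad\lambda_s=\beta+\sqrt{(s+s_\star)\log(p)/n},$$

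$$J(v)=\Psi(Xv)-\rho\|v\|_1-\Psi(\eta^\star)+\rho\|\theta_\star\|_1.$$

Each of $|\langle\xi,Xv-\eta^\star\rangle|$, $\rho\|v-\theta_\star\|_1$ and $|\log\mathcal N(Xv)-\log\mathcal N(\eta^\star)|$ is at most $Cn\lambda_sr$, the last by Lemma 11. Hence

$$-Cn(\lambda_sr+r^2)\le J(v)\le Cn\lambda_sr-cn\,m(r)-\rho\|v-\theta_\star\|_1.$$

Let $s_0=c_1n/\log p$, with $c_1$ and $\beta_0$ so small that $C\lambda_s\le c/2$ in this display for all $s\le s_0$. For such $s$, with new constants,

$$J(v)\le C(n\bar r^2+s\log p)-cn\,m(r)-\rho\|v-\theta_\star\|_1.$$

For $s>s_0$ we use the crude bounds $\Psi\le Cn$, $\Psi(\eta^\star)\ge-Cn$ and $\rho\|\theta_\star\|_1\le B^3\sqrt{ns_\star}\le Cn$. They give $J(v)\le Cs\log p-\rho\|v\|_1$.

Now $\Pi^N$ is proportional to $\omega_\delta(\rho/2)^{\|\delta\|_0}e^{J(v)}\mu_\delta(dv)$. Restricting to $\delta=\operatorname{supp}\theta_\star$ and $\|v-\theta_\star\|_\infty\le n^{-1/2}$ shows that this measure has mass at least $e^{-(u+C)n\bar r^2}$. Moreover $\sum_{\|\delta\|_0=s}\omega_\delta\le p^{-us}$. So if $u_0=u_0(B)$ is large enough, there is $C_2=C_2(B,u)$ such that

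$$\Pi^N(\|\delta\|_0=s)\le p^{-2s}e^{C_2n\bar r^2}\qquad\text{for all }s,$$

$$\Pi^N\big(\|\delta\|_0=s,\ \|v-\theta_\star\|_2\ge x\big)\le p^{-2s}e^{C_2n\bar r^2-cn\,m(x)}\qquad\text{for }s\le s_0.$$

Put $\bar s=2C_2n\bar r^2/\log p$, which is at most $s_0$ if $\beta_0$ is small. The first inequality and (A) give

$$\check\Pi_\gamma(\|\delta\|_0>\bar s)\le2e^{-C_2n\bar r^2}\to0. \tag{C}$$

Choose $M$ with $cM^2\ge C_2+1$, and then $\beta_0$ so that $M\bar r\le1$. By the second inequality,

$$\Pi^N\big(\|\delta\|_0\le\bar s,\ \|v-\theta_\star\|_2\ge M\bar r\big)\le2e^{-n\bar r^2}.$$

For $x=\bar r$ and $s\le\bar s$, the right side of (B) is at most $e^{-n\bar r}$, because $\bar r\ge\beta$ and $p/n\to\infty$. Since $\bar s=o(n\bar r^2)$, both bounds still tend to zero after multiplication by the factor $e^{\bar s}$ from (A). This proves (5) with $C_0=M+1$.

**Part two: proof of (6).** We show that, near $\theta_\star$, shrinking $v$ increases the density of $\Pi^N$ by a large factor. The additional assumption gives $n\beta^2\to\infty$ and $\bar s=o(n\beta^2)$.

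Since $b'''(t)=-b''(t)\tanh(t/2)$, we have $tb'''(t)\le-ct^2$ on $[-B,B]$. By H3, $\|\eta^\star\|_2^2\ge n/B^4$. So for some $c_3=c_3(B)>0$,

$$\tfrac12\sum_iK_{ii}\,\eta_i^\star\,b'''(\eta_i^\star)\le-3c_3n\beta.$$

By Chebyshev's inequality, $\langle\xi,\eta^\star\rangle\le c_3n\beta$ with probability tending to one. We work on this event as well.

Let $c_4\in(0,1)$ and $\|\eta-\eta^\star\|_2\le2c_4\beta\sqrt n$. Since $\nabla\Psi(\eta)=Z-b'(\eta)+g$, we have

$$\langle\nabla\Psi(\eta),\eta\rangle=\langle\nabla\Psi(\eta),\eta-\eta^\star\rangle+\langle b'(\eta^\star)-b'(\eta),\eta^\star\rangle+\langle\xi,\eta^\star\rangle+\langle g,\eta^\star\rangle.$$

The first two terms are at most $Cc_4n\beta$, because $\|\nabla\Psi\|_2\le C\sqrt n$ and $\|\eta^\star\|_2\le B\sqrt n$. By Lemma 11, the bound $\|\eta^\star\|_\infty\le B$, and the Lipschitz continuity of $b'''$, the last term is at most $-3c_3n\beta+Cn\beta^{3/2}$. For $c_4$ and $\beta_0$ small enough we obtain

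$$\langle\nabla\Psi(\eta),\eta\rangle\le-c_3n\beta\qquad\text{whenever }\|\eta-\eta^\star\|_2\le2c_4\beta\sqrt n.$$

Let $A_\delta=\{v\in\mathbb R^p_\delta:\|Xv-\eta^\star\|_2\le c_4\beta\sqrt n\}$, $c_0=c_4/(2B)$ and $t=c_0\beta$. If $v\in A_\delta$, then $\|Xv\|_2\le2B\sqrt n$, so $e^{-x}Xv$ stays in the ball above for $0\le x\le t$. Integrating in $x$ gives

$$\Psi(e^{-t}Xv)\ge\Psi(Xv)+tc_3n\beta.$$

The map $v\mapsto e^{-t}v$ does not increase $\|v\|_1$, and its Jacobian on $\mathbb R^p_\delta$ is $e^{-t\|\delta\|_0}$. Hence

$$\Pi^N(\{\delta\}\times A_\delta)\le e^{-t(c_3n\beta-\|\delta\|_0)}\,\Pi^N(\{\delta\}\times e^{-t}A_\delta).$$

Summing over $\delta$ yields $\Pi^N(\|\delta\|_0\le\bar s,\ v\in A_\delta)\le e^{-cn\beta^2}$.

Suppose that $\|\delta\|_0\le\bar s$ and $\|\theta_\delta-\theta_\star\|_2\le c_0\beta$. By H3, either $v\in A_\delta$ or $\|\theta_\delta-v\|_2>c_0\beta$. By (B), the second alternative has $Q_v$-probability at most $e^{-n\beta}$. So (A) gives

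$$\check\Pi_\gamma\big(\|\delta\|_0\le\bar s,\ \|\theta_\delta-\theta_\star\|_2\le c_0\beta\big)\le e^{\bar s}\big(e^{-cn\beta^2}+e^{-n\beta}\big)\to0.$$

Together with (C), this proves (6). □

### 4.3. Proofs of Theorem 6 and Proposition 9

Let $\mathcal L$ be the class of everywhere finite functions of the form $v\mapsto\int e^{\langle v,x\rangle}\nu(dx)$, with $\nu$ a nonzero positive measure. It is closed under sums, products and affine substitutions. It contains $e^{v'Mv/2}$ for every $M\succeq0$. Expanding the square in $\phi_\gamma$ shows that a finite function $F$ equals $L*\phi_\gamma$ for some surrogate $L$ if and only if $e^{\|v\|_2^2/(2\gamma)}F\in\mathcal L$. By uniqueness of Laplace transforms, $F$ determines $L$.

Put $f(t)=1/(2\cosh(t/2))$ and $\bar z=z-\frac12\mathbf 1$. Then

$$e^{\ell(v)}=e^{\langle\bar z,Xv\rangle}\prod_if(x_i'v).$$

**Lemma 12.** *Let $\nu_\tau$ put mass $\tau a_ke^{\tau k^2/2}$ at $k\tau$, for each $k\in\mathbb Z$. Then*

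$$f(t)\,T_\tau(t)=\tau\phi_\tau(t)\sum_{k\in\mathbb Z}a_ke^{kt}=(\nu_\tau*\phi_\tau)(t). \tag{13}$$

*Proof.* For $k\ge0$, definition (10) gives $a_k+a_{k+1}=e^{-\frac\tau2(k+\frac12)^2}$. Both sides are invariant under $k\mapsto-k-1$, so this holds for all $k\in\mathbb Z$. Consequently

$$2\cosh(t/2)\sum_ka_ke^{kt}=\sum_ke^{-\frac\tau2(k+\frac12)^2+(k+\frac12)t}.$$

Multiply by $\tau\phi_\tau(t)$, and use $\phi_\tau(t)e^{xt-\tau x^2/2}=\phi_\tau(t-x\tau)$. □

**Proof of part 1.** The matrix $M=I/\gamma-X'X/\tau$ is positive semidefinite. Let $V\sim\mathbf N(0,M)$ and $k_1,\dots,k_n$ be independent, with $\mathbb P(k_i=j)\propto a_j$. Let $L^0$ be the law of $\gamma\{X'(k+\bar z)+V\}$. By (13),

$$\int e^{\langle v,y\rangle/\gamma}L^0(dy)\ \propto\ e^{v'Mv/2+\langle\bar z,Xv\rangle}\prod_i\sum_ja_je^{j\,x_i'v}\ \propto\ e^{\|v\|_2^2/(2\gamma)}\,e^{\ell(v)}\prod_iT_\tau(x_i'v).$$

So we may take for $L_\tau$ a suitable multiple of $e^{\|y\|_2^2/(2\gamma)}L^0(dy)$. Since $\vartheta_4\le T_\tau\le\vartheta_3$, we have $d(L_\tau)\le n\Lambda(\tau)$.

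**Proof of part 2.** Write $m=|I|$ and $\Lambda=\Lambda(\tau)$. For $\varphi\ge0$ on $\mathbb R^m$, define

$$P_0(\varphi)=\tau^m\sum_{\eta\in\tau\mathbb Z^m}\varphi(\eta),\qquad P_1(\varphi)=\tau^m\sum_{\eta\in\tau(\mathbb Z+\frac12)^m}\varphi(\eta).$$

If $\varphi=\nu*\phi_\tau$ for a finite positive measure $\nu$, then

$$P_0(\varphi)=\int\prod_i\Theta_\tau(t_i)\,\nu(dt),\qquad P_1(\varphi)=\int\prod_iT_\tau(t_i)\,\nu(dt).$$

By (9), $\Theta_\tau\le e^\Lambda T_\tau$, with equality exactly on $\tau\mathbb Z$. Hence

$$P_0(\varphi)\le e^{m\Lambda}P_1(\varphi),\quad\text{with equality if and only if }\nu\text{ is carried by }\tau\mathbb Z^m. \tag{14}$$

By Lemma 12, equality holds for $m=1$ and $\varphi=fT_\tau$. This reads $\vartheta_4P_0(f)=e^\Lambda\vartheta_3P_1(f)$, that is,

$$P_0(f)=e^{2\Lambda}P_1(f). \tag{15}$$

The lower bound comes from the gap between (14) and (15).

Let $L$ be a surrogate with $d=d(L)<\infty$. Its hidden factor $N=F_Le^{-\ell}$ takes values in $[c,ce^d]$ for some $c>0$. We have

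$$N(v)\prod_{i\in I}f(x_i'v)=F_L(v)\,e^{-\langle\bar z,Xv\rangle}\prod_{i\notin I}2\cosh(x_i'v/2).$$

The right side, multiplied by $e^{\|v\|_2^2/(2\gamma)}$, belongs to $\mathcal L$. Fix $v_0\in\ker X_I$, and for $\eta\in\mathbb R^m$ put

$$v(\eta)=v_0+X_I'(X_IX_I')^{-1}\eta,\qquad\varphi(\eta)=N(v(\eta))\prod_if(\eta_i).$$

Then $X_Iv(\eta)=\eta$ and $\|v(\eta)\|_2^2/\gamma=\|v_0\|_2^2/\gamma+\eta'K_I^{-1}\eta$. Thus $e^{\eta'K_I^{-1}\eta/2}\varphi\in\mathcal L$. Since $\tau^{-1}I_m-K_I^{-1}\succeq0$, also $e^{\|\eta\|_2^2/(2\tau)}\varphi\in\mathcal L$. So $\varphi=\nu*\phi_\tau$ for a positive measure $\nu$, which is finite because $\varphi$ is integrable. By (14),

$$cP_0(f)^m\le P_0(\varphi)\le e^{m\Lambda}P_1(\varphi)\le c\,e^{d+m\Lambda}P_1(f)^m. \tag{16}$$

Comparison with (15) gives $d\ge m\Lambda$. If $X\ne0$, we may apply this to a single nonzero row, with $\tau=K_{ii}$.

**Proof of part 3.** The value follows from parts 1 and 2. Let $L$ be a minimizer, scaled so that $\inf N=1$. Take $I=\{1,\dots,n\}$ and any $v_0\in\ker X$. Every inequality in (16) is then an equality. So $\nu$ is carried by $\tau\mathbb Z^n$, and $\varphi(\eta)=\prod_if(\eta_i)$ on $\tau\mathbb Z^n$.

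The masses of $\nu$ therefore solve a fixed convolution equation in $\ell^1(\mathbb Z^n)$, with kernel $(\phi_\tau(\tau k))_k$. The Fourier series of this kernel has no real zero, by the product formula in (9) applied with nome $e^{-\tau/2}$. So $\nu$ is unique and does not depend on $v_0$. This determines $N$ on all of $\mathbb R^p$, hence $F_L$, hence $L$. □

**Proof of Proposition 9.** Under $\Gamma_{L_\tau}$, the law of $y$ given $(\delta,v)$ is proportional to $e^{\langle v,y\rangle/\gamma}L^0(dy)$. This tilt preserves the independence of $k_1,\dots,k_n,V$. It gives the $k_i$ the laws in Step 1, and gives $V$ the law $\mathbf N(Mv,M)$. Thus Steps 1–2 draw $y$ given $(\delta,v)$, and Step 3 draws $(\tilde\delta,\tilde v)$ given $y$.

This two-block Gibbs kernel is reversible with respect to the $(\delta,v)$-marginal of $\Gamma_{L_\tau}$. That marginal is proportional to $\prod_iT_\tau(x_i'v)\,\Pi(\delta,dv)$, and is within $n\Lambda(\tau)/4$ of $\Pi$. Step 4 is the Metropolis-Hastings correction to $\Pi$, and its ratio is at least $(\vartheta_4/\vartheta_3)^n$. □

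### 4.4. Proof of Theorem 8

**Lemma 13.** *If $\tau\to0$, $r\to0$ and $r/\tau^2\to\infty$, then $(\nu_\tau*\phi_r)/f\to1$ uniformly on $\mathbb R$.*

*Proof.* Put $x=e^{-\tau|k|}$ and $E_m=e^{-\frac\tau2(m+\frac12)^2}$. Then $a_ke^{\tau k^2/2}=\sqrt x\sum_{m\ge0}(-x)^mE_m$ and $f(k\tau)=\sqrt x/(1+x)$. Hence

$$\frac{a_ke^{\tau k^2/2}}{f(k\tau)}=E_0+\sum_{m\ge1}(-x)^m(E_m-E_{m-1}).$$

The partial sums of $\sum_{m\ge1}(-x)^m$ lie in $[-1,0]$. By Abel summation, the last series is bounded in absolute value by

$$\sum_{m\ge1}|E_{m+1}-2E_m+E_{m-1}|\le2\int_{\mathbb R}\Big|\frac{d^2}{dt^2}e^{-\tau t^2/2}\Big|\,dt=O(\sqrt\tau).$$

Thus $\nu_\tau(\{k\tau\})=\tau f(k\tau)(1+O(\sqrt\tau))$, uniformly in $k$.

Since $\log f$ is $\frac12$-Lipschitz, $(\nu_\tau*\phi_r)(t)/f(t)$ lies between the two quantities

$$(1+O(\sqrt\tau))\ \tau\sum_k\phi_r(t-k\tau)\,e^{\pm|t-k\tau|/2}.$$

These are Riemann sums of the functions $t\mapsto\phi_r(t)e^{\pm|t|/2}$. Their integrals tend to 1, and their total variations are $O(r^{-1/2})$. The discretization error is therefore $O(\tau/\sqrt r)\to0$, uniformly in $t$. □

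Write $\beta=\gamma p\sim\kappa/\log n$. Fix $\varepsilon\in(0,1)$, and let $\alpha$ be given by H5. Part 2 of Theorem 6 gives

$$d_\gamma(X)\ge\lfloor\alpha n\rfloor\,\Lambda\big((1-\varepsilon)\beta\big). \tag{17}$$

For the upper bound we arrange that only a small fraction of the observations use a narrow Gaussian. Set

$$\sigma=(1+2\varepsilon)\beta,\qquad\tau_1=(1+3\varepsilon)\beta,\qquad\tau_2=\sqrt\beta,$$

$$g_0=\Big(1-\frac\alpha4\Big)fT_{\tau_2},\qquad g_1=fT_{\tau_1}-g_0.$$

For large $n$, Lemma 12 gives $e^{t^2/(2\tau_2)}g_0\in\mathcal L$ and

$$g_1=\Big[\nu_{\tau_1}*\phi_{\tau_1-\sigma}-\Big(1-\frac\alpha4\Big)\nu_{\tau_2}*\phi_{\tau_2-\sigma}\Big]*\phi_\sigma.$$

By Lemma 13, the bracket equals $(\alpha/4+o(1))f$ uniformly, so it is positive. Hence $e^{t^2/(2\sigma)}g_1\in\mathcal L$. Since $T_{\tau_1}$ and $T_{\tau_2}$ tend to 1 uniformly, we also have $g_1/(g_0+g_1)\le\alpha/2$ for large $n$. Define

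$$F(v)=e^{\langle\bar z,Xv\rangle}\sum_{|I|\le\alpha n}\ \prod_{i\in I}g_1(x_i'v)\prod_{i\notin I}g_0(x_i'v).$$

For each $I$ in this sum and all large $n$, H5 gives

$$\frac{\|X_Iv\|_2^2}{\sigma}+\frac{\|X_{I^c}v\|_2^2}{\tau_2}\le\Big(\frac{1+\varepsilon}{1+2\varepsilon}+B\sqrt\beta\Big)\frac{\|v\|_2^2}\gamma\le\frac{\|v\|_2^2}\gamma.$$

So each term of $F$, multiplied by $e^{\|v\|_2^2/(2\gamma)}$, belongs to $\mathcal L$. Therefore $F=F_L$ for some surrogate $L$. Moreover

$$F(v)e^{-\ell(v)}=\mathbb P\Big(\sum_iY_i\le\alpha n\Big)\prod_iT_{\tau_1}(x_i'v),$$

where the $Y_i$ are independent Bernoulli variables with means $(g_1/(g_0+g_1))(x_i'v)\le\alpha/2$. By Hoeffding's inequality, this probability lies in $[1-e^{-\alpha^2n/2},1]$ for every $v$. It follows that

$$d_\gamma(X)\le n\Lambda\big((1+3\varepsilon)\beta\big)-\log\big(1-e^{-\alpha^2n/2}\big). \tag{18}$$

For fixed $t>0$ we have $\Lambda(t\beta)=n^{-2\pi^2/(t\kappa)+o(1)}$. The theorem follows from (17) and (18) on letting $\varepsilon\downarrow0$. □
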